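# The Price of Locality: Tight Closed-Loop Error Bounds for Locally Growing Trees of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally growing random trees of Gaussian processes (LoG-GPs) are used in safety critical learning because every leaf is an exact Gaussian process, whose Bayesian error bound appears to carry over to the tree. We ask whether it does so when the inputs react to earlier measurements. It does not, even though the prior is correct and exact inference stays calibrated. For Matérn kernels with smoothness $\nu$ in dimension $d\ge2$, with $2\nu+d>3$, we determine the confidence scaling that is needed instead. If leaves have capacity $\bar N$ and overlap in strips of width $o$, where $e^{-\bar N}\le o\le \bar N^{-1/(2\nu+d-1)}$, it is of order
$$\bar N^{\frac{d-1}{2\nu+d-1}}+\log(1/o).$$
The first term stems from information crossing the boundary of a leaf, and no choice of overlap removes it. The second arises because a narrow split can sort the noise.

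## 1. Introduction

Learning-based control commonly relies on uniform error bounds $|f(x)-\mu(x)|\le\sqrt\beta\,\sigma(x)$ for Gaussian process (GP) regression. When $f$ is drawn from the prior, a scaling $\beta$ that is logarithmic in the number of samples suffices (Srinivas et al., 2012; Lederer et al., 2019). This remains true when inputs are computed from earlier measurements, since the posterior conditions on all of them.

In order to reach real-time update rates, Lederer et al. (2021) distribute the data over the leaves of a growing tree. They obtain an error bound by applying the exact bound to each leaf, and they employ it in closed loop. This argument is sound for inputs that are independent of $f$ and the noise. Under feedback, however, the inputs of a leaf depend on measurements stored in other leaves, so its local model is no longer a conditional distribution of $f$.

The main contribution of this paper is to quantify this effect. We prove a uniform error bound that holds for every feedback policy and for data-dependent splits. We then construct two policies which show that it is tight up to constant factors over a wide range of overlaps. One of them makes the prediction error at a prescribed point diverge with the capacity, using input corrections of size only $\bar N^{-1/2}$.

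Section 2 describes the setting and Section 3 states the results. Related work is discussed in Appendix A, and all proofs are given in Appendix B.

## 2. Problem Setting

We consider the domain $\mathbb X=[-1,1]^d$ with $d\ge2$.

**Assumption 2.1.** The function $f$ is a sample of a centered GP with a unit-variance Matérn kernel $k$ of smoothness $\nu>0$ and length scale $l$. The targets are $y^{(t)}=f(x^{(t)})+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_n^2)$ and $\sigma_n>0$.

**Assumption 2.2.** Each input $x^{(t)}\in\mathbb X$ is chosen by a *policy*, i.e., a measurable function of the earlier samples, the history of the tree and an independent random seed.

The policy thus has no access to $f$ beyond the recorded samples.

A binary LoG-GP starts as a single leaf. Every inner node carries a gate
$$p(x)=\min\Big\{1,\max\Big\{0,\frac{x_j-s}{o'}+\frac12\Big\}\Big\}$$
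with coordinate $j$, threshold $s\in[-1,1]$ and width $o'$. Width zero denotes the limiting hard split. A sample moves to the upper child with probability $p(x)$ and to the lower child otherwise. When it arrives at a leaf holding $\bar N$ samples, this leaf receives a gate and its data is passed on to two new leaves in the same way. Hence, no leaf holds more than $\bar N$ samples.

Gates may depend on all data observed so far. Under the *standard rule* of Lederer et al. (2021), $j$ is the coordinate in which the stored inputs have the largest spread, and $s$ is their mean in this coordinate.

Each leaf $m$ computes the usual GP mean $\mu_m$ and standard deviation $\sigma_m$ from its own data. The prediction is $\tilde\mu=\sum_m w_m\mu_m$. The weights $w_m(x)\ge0$ sum to one and vanish if $x$ cannot be assigned to leaf $m$. Given a horizon $N\ge\bar N\ge2$ and a height $H\ge1$, we study
$$Z=\max_t\ \sup_{x\in\mathbb X}\ \frac{|f(x)-\tilde\mu(x)|}{\sum_m w_m(x)\sigma_m(x)},$$
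where $t\le N$ ranges over the times at which the tree has height at most $H$. The *closed-loop scaling* $\beta^*$ is the smallest $\beta$ such that $P(Z^2\le\beta)\ge1-\delta$ for every policy.

We write
$$\alpha=\frac{d-1}{2\nu+d-1}.$$
Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d,\nu,l,\sigma_n$.

## 3. Closed-Loop Error Bounds

### 3.1. Uniform Error Bound under Feedback

The first result places no restriction on how coordinates and thresholds are chosen.

**Theorem 3.1.** *Consider a LoG-GP under Assumptions 2.1 and 2.2 whose widths lie in $[o/\kappa,o]$, where $0<o\le1\le\kappa$. Pick $\delta\in(0,1)$. Then, for every policy, it holds with probability at least $1-\delta$ that*
$$Z^2\le C\Big(\bar N^{\alpha}+\big(o^{2\nu}\bar N^d\big)^{\frac1{2\nu+d}}+\log\frac1o+H\log\frac{\kappa NH}{\delta}\Big).\tag{1}$$

The first term is due to the faces of a leaf and the second to the volume of its overlap. The second is at most the first whenever $o\le\bar N^{-1/(2\nu+d-1)}$. Neither depends on the amount of data in other leaves. In particular, for fixed capacity and confidence, logarithmic height and $\kappa/o$ polynomial in $N$, a scaling of order $\log^2N$ is safe.

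### 3.2. Lower Bounds

A polynomial dependence on the capacity is needed even in a tree with two leaves.

**Theorem 3.2.** *Let $2\nu+d>3$ and fix $x^*\in\mathbb X$ with $x_d^*>0$. Consider the standard rule with even $\bar N$ and root width $o\in[0,x_d^*]$. Then, there is a policy which, using at most $2\bar N$ samples and a single division, achieves*
$$\tilde\mu(x^*)-f(x^*)\ge c\,\bar N^{\alpha/2}$$
*with probability tending to one as $\bar N\to\infty$, uniformly in $o$. Here, $c$ also depends on $x^*$.*

Since $\sigma_m\le1$, this implies $Z^2\ge c\bar N^\alpha$. The point $x^*$ can be far from the split, so the error is not confined to the overlap.

For $\nu>1$, the Lipschitz conditions of Lederer et al. (2021, Theorem 3.3) are met. With grid constant $\bar N^{-2}$, their bound is of order $\sqrt{\log\bar N}$ in probability. Therefore, the above policy violates it with probability tending to one.

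The overlap cannot be made arbitrarily narrow either.

**Theorem 3.3.** *Consider the standard rule with even $\bar N$ and root width $o\in[0,1]$, and set $M=\lfloor\min\{\bar N/4,\frac12\log_2(1/o)\}\rfloor$. Then, there is a policy which, using $\bar N+1$ samples and a single division, achieves $Z^2\ge M/4$ with probability tending to one as $M\to\infty$.*

Hard splits thus need a scaling of order at least $\bar N$. This is within a logarithm of the trivial bound (6) below, which holds for arbitrary subsets of the data. Randomized assignment is what prevents this.

### 3.3. The Optimal Scaling

**Corollary 3.1.** *Let $2\nu+d>3$ and fix $\delta\in(0,1)$ and $B\ge2$. Consider the standard rule with common width $o$, where $2\bar N\le N\le\bar N^B$ and $1\le H\le B\log\bar N$. For all sufficiently large even $\bar N$,*
$$\beta^*\asymp\bar N^\alpha+\log(1/o)\qquad\text{if }\ e^{-\bar N}\le o\le\bar N^{-1/(2\nu+d-1)}.$$
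*Moreover, $\inf_{o\in[0,1]}\beta^*\asymp\bar N^\alpha$. The implied constants may also depend on $\delta$ and $B$.*

*Proof.* In this range, the second term of (1) is at most $\bar N^\alpha$ and the last is $\mathcal O(\log^2\bar N)$. Theorem 3.2 with $x^*=e_d$ gives $\beta^*\ge c\bar N^\alpha$ for every $o\in[0,1]$. In the stated range, Theorem 3.3 applies with $M\asymp\log(1/o)\to\infty$. ∎

## 4. Conclusion

Exact GP regression is calibrated under feedback, while LoG-GPs pay a price governed by the dimension of the leaf boundaries. The smallest possible order is attained for all widths between $\exp(-\bar N^\alpha)$ and $\bar N^{-1/(2\nu+d-1)}$.

The bounds do not match for wider overlaps, or for $d=2$ with $\nu\le1/2$, and the constants are not explicit. Furthermore, the constructed policies choose inputs freely. They refute the general inheritance of the Bayesian bound, but do not show that a particular controller is unsafe. Conversely, plants whose state reveals $f$ other than through recorded samples lie outside Assumption 2.2.

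## A. Related Work

### A.1. Error Bounds for Local Models

Aggregated GPs can be overconfident even for independent data, and corrections have been proposed (Liu et al., 2018; Ong et al., 2026). That effect is caused by the aggregation rule. In contrast, the failures shown here occur at points where a single leaf is active, and they disappear for exogenous inputs.

### A.2. Kernel Regression with Adaptive Inputs

For functions of bounded reproducing kernel Hilbert space (RKHS) norm, self-normalized bounds give a scaling of the order of the information gain (Chowdhury & Gopalan, 2017). For $n$ samples and Matérn kernels, this is $n^{d/(2\nu+d)}$ (Janz et al., 2026). These bounds do not apply here, since GP samples have infinite RKHS norm and later splits decide which samples a leaf keeps.

Lattimore (2023) and Hu & Simchi-Levi (2026) show that the information gain is unavoidable for specially constructed kernels. The latter work is closest to Theorem 3.2. It displaces inputs by small multiples of past residuals in order to steer the coefficient of an additive linear kernel. Our policy uses the same kind of displacement to steer the normal derivative of a Matérn field. However, it must work for an unknown function drawn from the prior, where no policy can mislead the exact posterior. Hence, the entire effect has to come from the partition.

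### A.3. Adaptive Selection and Small Ball Methods

Selection bias is related to the information used for selection by Russo & Zou (2016). The bisection behind Theorem 3.3 is adapted from the attack on random sampling by Ben-Eliezer & Yogev (2020). The protection offered by random gates parallels smoothed online learning (Haghtalab et al., 2021).

Our upper bound combines small ball probabilities with Borell's inequality, a technique familiar from posterior contraction (van der Vaart & van Zanten, 2008). Estimating small balls through multiscale expansions and Šidák's inequality is classical (Li & Shao, 2001). We apply these tools only to the part of $f$ that can be learned outside a leaf.

## B. Proofs and Auxiliary Results

### B.1. Preliminaries

The RKHS of $k$ is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm $\|\cdot\|_k$. The spectral density is at most $C\|\omega\|^{-2\nu-d}$. As a function of the distance $r$, the kernel is
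$$k(r)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u}e^{-r^2/(4l^2u)}\,du.$$
Differentiating under the integral shows that $\varrho(r)=-k'(r)/r$ is positive and strictly decreasing. For any fixed $a\in(0,\min\{\nu,1\})$, it also gives
$$\varrho(r)\le Cr^{2a-2},\qquad 1-k(r)\le Cr^{2a},\qquad |\partial^\gamma k(x)|\le C_\gamma\|x\|^{2\nu-|\gamma|}\ \text{ for }|\gamma|>2\nu.\tag{2}$$

Fix an integer $q>7\nu+d$. Let $\Lambda$ be a linear combination of point evaluations in a set of diameter at most $C\ell$, whose coefficients have absolute sum at most $C$. If $\Lambda$ annihilates polynomials of degree below $q$, Taylor's theorem yields
$$\operatorname{Var}(\Lambda f)\le C\int\min\{1,(\ell\|\omega\|)^{2q}\}\|\omega\|^{-2\nu-d}\,d\omega\le C\ell^{2\nu}.\tag{3}$$

For a data set $(x_i,y_i)$, define $A(v,w)=\langle v,w\rangle_k+\sigma_n^{-2}\sum_iv(x_i)w(x_i)$. The posterior covariance is the reproducing kernel of this inner product. Thus, the GP mean $\mu$ and the posterior covariance $u_x$ with a point $x$ satisfy
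$$A(\mu,w)=\sigma_n^{-2}\sum_iy_iw(x_i),\qquad A(v,u_x)=v(x),\qquad A(u_x,u_x)=\sigma^2(x)\le1.\tag{4}$$
Moreover, the posterior variance of any linear combination $\Lambda$ of evaluations equals
$$\sup_v\ (\Lambda v)^2/A(v,v).\tag{5}$$
For at most $\bar N$ samples, the choice $v=k(x,\cdot)$ gives $\sigma^{-2}(x)\le1+\bar N/\sigma_n^2$. Since (4) also gives $|\mu(x)|\le\|y\|\sigma(x)/\sigma_n$, any tree satisfies
$$Z^2\le C\bar N\log(N/\delta)\tag{6}$$
with probability at least $1-\delta$.

We use Dudley's entropy bound, the Borell–TIS inequality and the Gaussian Poincaré inequality in their standard forms (Boucheron et al., 2013). We also need the following two facts.

- Centered jointly Gaussian variables satisfy $P(|X_i|\le\eta_i\ \forall i)\ge\prod_iP(|X_i|\le\eta_i)$ (Šidák, 1967).
- Let $\pi$ be a centered Gaussian measure on $C(\mathbb X)$ with Cameron–Martin unit ball $\mathbb B$, and let $K$ be closed and symmetric. Then $\pi(K+r\mathbb B)\ge\Phi(\Phi^{-1}(\pi(K))+r)$, where $\Phi$ is the standard normal distribution function. Moreover, $\pi(K+v)\ge e^{-r^2/2}\pi(K)$ for $v\in r\mathbb B$ (see Li & Shao, 2001).

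### B.2. Uniform Error Bound

We first consider a model with a fixed selection rule. Whether sample $t$ is *selected* is determined by $x^{(t)}$ and by auxiliary variables independent of $f$ and the noise. Selected inputs lie in a closed set $R\subset\mathbb X$, and all other inputs lie in a closed set $F\subset\mathbb X$. The run is stopped at time $N$ or at the $\bar N$-th selection, whichever comes first. Let $\mu_t,\sigma_t$ be computed from the samples selected up to time $t$.

Write $f=h+g$ with $h=\mathbb E[f\mid f|_F]$. The processes $h$ and $g$ are independent, continuous and Gaussian, and $g$ vanishes on $F$. Hence, unselected samples reveal only $h$.

**Lemma B.1.** *Let $\eta>0$ and $\varphi=-\log P(\sup_R|h|\le\eta)$. With probability at least $1-\delta$, it holds for all $t$ up to stopping and all $x\in R$ that*
$$|f(x)-\mu_t(x)|^2\le C\big(\varphi+\bar N\eta^2+\log(N/\delta)\big)\sigma_t^2(x).$$

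*Proof.* Let $\pi$ be the law of $h$. For fixed functions $h,h'$, consider the run in which selected samples measure $f'=h'+g$ and the others measure $h$, both with the usual noise. Let $P_{h,h'}$ be the joint law of $g$, the auxiliary variables, the seed and the data. The true run corresponds to $P_{h,h}$ with $h\sim\pi$.

Suppose first that $h,h'\sim\pi$ are independent. Then $f'$ has the prior law and is independent of $h$. Given $h$, the auxiliary variables and the seed, the likelihood depends on $f'$ only through selected samples. Therefore, $\mu_t$ and $\sigma_t$ describe its exact posterior.

Under this posterior, $(f'-\mu_t)/\sigma_t$ has unit variance. Due to (2) and $\sigma_t^{-2}\le C\bar N$, its increments have standard deviation at most $C\sqrt{\bar N}\|x-x'\|^a$. For $u>0$, define
$$E'=\Big\{\exists t:\ \sup_{\mathbb X}|f'-\mu_t|/\sigma_t>C\sqrt{\log\bar N}+u\Big\}.$$
Dudley's bound and the Borell–TIS inequality give
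$$\iint P_{h,h'}(E')\,d\pi(h')\,d\pi(h)\le(N+1)e^{-u^2/2}.\tag{7}$$

Next, let $E$ be the event that, for some $t$,
$$\sup_R|h+g-\mu_t|/\sigma_t>C\sqrt{\log\bar N}+u+2\eta\sqrt{1+\bar N/\sigma_n^2}.$$
If $\sup_R|h-h'|\le2\eta$, then $E\subset E'$. In this case, $P_{h,h}$ and $P_{h,h'}$ differ by predictable mean shifts of size at most $2\eta$ in at most $\bar N$ targets. Their likelihood ratio thus has second moment at most $\exp(4\bar N\eta^2/\sigma_n^2)$ under $P_{h,h'}$. The Cauchy–Schwarz inequality yields
$$P_{h,h}(E)^2\le e^{4\bar N\eta^2/\sigma_n^2}P_{h,h'}(E').\tag{8}$$

Set $K=\{v:\sup_R|v|\le\eta\}$ and $r=\sqrt{2\varphi}+\sqrt{2\log(2/\delta)}$. Since $\Phi^{-1}(e^{-\varphi})\ge-\sqrt{2\varphi}$, the set $\mathcal G=K+r\mathbb B$ has measure at least $1-\delta/2$. For $h\in\mathcal G$, the functions $h'$ with $\sup_R|h-h'|\le2\eta$ include a translate $K+v$ with $v\in r\mathbb B$. They therefore have measure at least $e^{-\varphi-r^2/2}\ge e^{-3\varphi}(\delta/2)^2$.

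Integrating (8) over these $h'$ and using Jensen's inequality and (7), we obtain
$$\Big(\int_{\mathcal G}P_{h,h}(E)\,d\pi(h)\Big)^2\le(2/\delta)^2(N+1)\exp\big(3\varphi+4\bar N\eta^2/\sigma_n^2-u^2/2\big).$$
For $u^2=6\varphi+8\bar N\eta^2/\sigma_n^2+8\log(2/\delta)+2\log(N+1)$, the right side equals $(\delta/2)^2$. Adding $\pi(\mathcal G^c)\le\delta/2$ concludes the proof. ∎

The process $h$ is smooth away from $F$. Its small ball probability is therefore determined by a neighborhood of the boundary of the leaf.

**Lemma B.2.** *Let $\Sigma$ be a union of at most $2d$ axis-parallel hyperplanes such that $\operatorname{dist}(x,F)\ge\operatorname{dist}(x,\Sigma)-o$ for all $x\in R$. Then, for $\ell=2^{-J}$ with $J\in\mathbb N_0$,*
$$-\log P\big(\sup\nolimits_R|h|\le C\ell^\nu\big)\le C(\ell^{1-d}+o\ell^{-d}).$$

*Proof.* We may assume that $R$ and $F$ are nonempty. Set $\ell_j=2^{-j}$ and divide $\mathbb X$ into $2^{jd}$ congruent cubes of level $j$. Let $I_Q$ denote tensor-product polynomial interpolation on $q^d$ equispaced nodes of a cube $Q$. For each node $z$, define $\Lambda_{Q,z}v=v(z)-I_{Q'}v(z)$, where $Q'$ is the parent of $Q$ and $I_{Q'}=0$ at level zero.

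The interpolants of a continuous function converge to it, and $I_Qv-I_{Q'}v=I_Q(v-I_{Q'}v)$ on $Q$. Hence,
$$\sup_R|h|\le C\sum_{j\ge0}\max_{Q,z}|\Lambda_{Q,z}h|,\tag{9}$$
where $Q$ ranges over the cubes of level $j$ that meet $R$. For each of them, pick $x_Q\in Q\cap R$ and let $r_Q=\operatorname{dist}(x_Q,F)$. We claim that
$$\operatorname{Var}(\Lambda_{Q,z}h)^{1/2}\le C\ell_j^\nu(1+r_Q/\ell_j)^{\nu-q}.\tag{10}$$

This is trivial at level zero. Since $h$ is a conditional expectation of $f$, it follows from (3) if $r_Q\le4\operatorname{diam}Q'$.

Otherwise, write $r=r_Q$ and $\phi(w)=\Lambda_{Q,z}k(\cdot,w)$. The left side of (10) is the norm of the projection of $\phi$ onto the closed span of $\{k(w,\cdot):w\in F\}$. It is thus at most $\|v\|_k$ for every $v$ that agrees with $\phi$ on $F$.

Take $v=\chi\phi$, where the smooth cutoff $\chi$ vanishes within distance $r/2$ of $x_Q$, equals one from distance $r$ on, and satisfies $|\partial^\gamma\chi|\le C_\gamma r^{-|\gamma|}$. On its support, Taylor's theorem and (2) give
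$$|\partial^\gamma\phi(w)|\le C_\gamma\ell_j^q\|w-x_Q\|^{2\nu-q-|\gamma|}.$$
As $r\le2\sqrt d$, it follows that $\|v\|_{H^i}\le C_i\ell_j^qr^{2\nu-q-i+d/2}$ for integers $i\ge0$. Interpolation to the order $\nu+d/2$ yields $\|v\|_k\le C\ell_j^qr^{\nu-q}$, which proves (10).

Parallel to each hyperplane of $\Sigma$, the cubes of level $j$ form layers of $\ell_j^{1-d}$ cubes. At most $C(1+o/\ell_j)$ layers lie within distance $o$ of the hyperplane. Summation over all layers gives
$$\sum_Q(1+r_Q/\ell_j)^{-2}\le C(\ell_j^{1-d}+o\ell_j^{-d}).\tag{11}$$

We now require $|\Lambda_{Q,z}h|\le\eta_j=\ell^\nu2^{-\nu|j-J|/2}$ at every level $j$. By (9), this implies $\sup_R|h|\le C\ell^\nu$. For a centered Gaussian variable $X$ and any $b>0$, we have
$$-\log P(|X|\le\eta)\le C_b\big(\operatorname{Var}(X)^{1/2}/\eta\big)^b.$$
We use $b=1/(3\nu)$ for $j\le J$ and $b=2(d+1)/\nu$ for $j>J$. In both cases, $b(q-\nu)\ge2$. Due to Šidák's inequality, (10) and (11), the negative logarithm of the probability of all requirements is at most
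$$C\sum_{j\le J}2^{(J-j)/2}(\ell_j^{1-d}+o\ell_j^{-d})+C\sum_{j>J}2^{-(d+1)(j-J)}(\ell_j^{1-d}+o\ell_j^{-d}).$$
Since $d\ge2$, the terms of both sums decay geometrically in $|j-J|$, which proves the result. ∎

It remains to handle the dependence of the gates on the data. The random assignment allows us to round them without changing any data set.

*Proof of Theorem 3.1.* Realize the assignments through independent uniform variables $\xi_{t,i}\in(0,1)$. At its $i$-th gate, sample $t$ moves up if $\xi_{t,i}\le p(x^{(t)})$. Each variable is used at most once, at a gate and an input that do not depend on its value.

Round thresholds and widths to grids of spacing $\zeta=\delta o/(4\kappa NH)$ in $[-1,1]$ and $[o/\kappa,o]$, respectively. This changes each gate by at most $2\kappa\zeta/o=\delta/(2NH)$. With probability at least $1-\delta/2$, none of the at most $NH$ comparisons made with $i\le H$ is affected. On this event, every leaf of depth at most $H$ holds exactly those samples which pass the rounded comparisons along its branch.

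For a rounded branch, let $s_j^-$ be the largest threshold at which it moves up in coordinate $j$. Let $s_j^+$ be the smallest threshold at which it moves down. Missing values are set to $-\infty$ and $+\infty$, respectively.

Passing the comparison at $s_j^-$ implies $x_j>s_j^--o/2$. Hence, upward comparisons in this coordinate with thresholds at most $s_j^--o$ are redundant and can be deleted. The same holds for downward comparisons with thresholds at least $s_j^++o$. All remaining thresholds lie within $o$ of an extreme one, so the number of reduced branches is at most
$$\mathcal N=(2/\zeta+2)^{2d}\big(1+2d(o/\zeta+2)^2\big)^H.$$
In particular, $\log\mathcal N\le C\log(1/o)+CH\log(\kappa NH/\delta)$.

Each reduced branch defines a fixed selection rule with
$$R=\{x\in\mathbb X: s_j^--o\le x_j\le s_j^++o\ \ \forall j\},\qquad F=\mathbb X\setminus\{x: s_j^-+o<x_j<s_j^+-o\ \ \forall j\}.$$
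Since $\zeta\le o/2$, the weight of the corresponding leaf vanishes outside $R$. Moreover, the hyperplanes $\{x_j=s_j^\pm\}$ satisfy the condition of Lemma B.2.

We apply Lemmas B.1 and B.2 with confidence parameter $\delta/(2\mathcal N)$ to every reduced branch. The stopping in Lemma B.1 is harmless, because no leaf holds more than $\bar N$ samples. With probability at least $1-\delta$, all leaves of depth at most $H$ then satisfy
$$|f-\mu_m|^2\le C\big(\ell^{1-d}+o\ell^{-d}+\bar N\ell^{2\nu}+\log(\mathcal NN/\delta)\big)\sigma_m^2$$
wherever $w_m>0$. Choosing $\ell$ within a factor of two of $\max\{\bar N^{-1/(2\nu+d-1)},(o/\bar N)^{1/(2\nu+d)}\}$ and using $|f-\tilde\mu|\le\sum_mw_m|f-\mu_m|$ proves (1). ∎

### B.3. Lower Bound based on the Leaf Boundary

The policy learns the fine structure of $f$ along the split from samples stored in the lower leaf. It then moves the inputs of the upper leaf slightly up or down according to this structure. The upper leaf mistakes the resulting correlation for a steep slope.

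*Proof of Theorem 3.2.* Since $2\nu+d>3$, we can choose $a$ in (2) such that $2a+d>3$ and $a(2\nu+d-1)>2\nu$. For an integer $L$, set
$$M=(2L+1)^{d-1},\qquad n=\lceil L^{2\nu}\rceil,\qquad\tau^2=\sigma_n^2/n,\qquad\Delta=\theta\tau/\sqrt M.$$
The constant $\theta\in(0,1]$ is fixed at the end, and no other constant in Steps 1–4 depends on it. We take the largest $L$ with $17nM\le\bar N$. Then
$$M\asymp\bar N^\alpha,\qquad \tau\asymp L^{-\nu},\qquad\Delta^{2a}/\tau^2\to0.\tag{12}$$

**Step 1: The policy.** Let $z_1,\dots,z_M\in\mathbb X$ be the sites whose first $d-1$ coordinates are multiples of $1/L$ and whose last coordinate is as follows.

- If $o\ge4\Delta$, the last coordinate is $0$, and we set $z_i'=z_i$.
- If $o<4\Delta$, the last coordinate is $3\Delta$, and we set $z_i'=z_i-5\Delta e_d$.

Fix a point $x^\circ\in\mathbb X$, $x^\circ\ne x^*$, that differs from $x^*$ only in the first coordinate. The policy has three stages.

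1. Sample $\bar N/2$ times at $x^\circ$ and $\bar N/2$ times at its mirror image in $\{x_d=0\}$. The next sample causes a division with $j=d$ and $s=0$, which sends the two groups to different leaves.
2. Sample at each $z_i'$ until the lower leaf has received $n$ samples there. Denote their mean target by $y_i'$.
3. Choose signs $S_i\in\{-1,1\}$ as specified below. Sample at each $x_i=z_i+S_i\Delta e_d$ until the upper leaf has received $n$ samples there.

A sample reaches the intended leaf with probability at least $1/2$ in stage 2 and at least $1/4$ in stage 3. Hence, with probability at least $1-2Me^{-cn}\to1$, the two stages need at most $3n$ and $5n$ samples per site. Since $8nM<\bar N/2$, no further division occurs in this case.

We may therefore analyze the run without further divisions. We condition on the assignments of stage 2, which are independent of $f$ and the noise, and assume that this stage used at most $3n$ samples per site. After stage 2, the upper leaf then holds the samples at $x^\circ$ and at most $2n$ samples at each $z_i$.

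Let $\mu_1$ be its mean at this time, $G$ its posterior covariance matrix at the sites, and $V=G+\tau^2I$. Let $\epsilon'$ and $\epsilon$ be the vectors of averaged noise of the $n$ samples per site collected in stages 2 and 3, respectively. Both have law $\mathcal N(0,\tau^2I)$, and $\epsilon$ is independent of $f$, the first two stages and the signs. Writing $v(z)=(v(z_i))_i$, define
$$U=\tau V^{-1}(f(z)+\epsilon-\mu_1(z)),\qquad W=\tau V^{-1}(f(z)+\epsilon'-\mu_1(z)),\qquad\hat W=\tau V^{-1}(y'-\mu_1(z)).$$
The vectors $U$ and $W$ are centered and jointly Gaussian, and each has covariance $\tau^2V^{-1}\preceq I$. The policy can compute $\hat W$, and (2) and (12) give
$$\mathbb E\|\hat W-W\|^2/M\to0.\tag{13}$$

As a reference, consider the model that the upper leaf would have if its stage 3 samples were taken at $z_i$, with mean targets $f(z_i)+\epsilon_i$. Let $A_0$ and $\mu_0$ be its inner product and mean, and let $u_0$ be its posterior covariance with $x^*$. This model has a fixed design, so $u_0$ is deterministic and $f-\mu_0$ has the corresponding posterior covariance. Write
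$$u_0(z_i\pm\Delta e_d)-u_0(z_i)=b_i\pm\gamma_i.$$
The policy draws the signs independently with means $\operatorname{sgn}(\gamma_i)\sin\hat W_i$.

**Step 2: Three estimates.** Let $Dv=(v(x_i)-v(z_i))_i$. For large $\bar N$ and all choices of signs, we claim that
$$\|Dv\|\le C_1\theta\tau\|v\|_k,\qquad\operatorname{Cov}(U_i,W_i)\ge c,\qquad\sum_i|\gamma_i|\ge cM\Delta.\tag{14}$$

For the first estimate, it suffices to consider equal signs. The Gram matrix of the components of $D$ then has the nonnegative entries $2k(r_{ij})-2k\big((r_{ij}^2+\Delta^2)^{1/2}\big)$, where $r_{ij}=\|z_i-z_j\|$. These are at most $C\Delta^{2a}$ on the diagonal and at most $\Delta^2\varrho(r_{ij})$ elsewhere. As $2-2a<d-1$, (2) gives $\sum_{j\ne i}\varrho(r_{ij})\le CM$. All row sums are therefore at most $C\Delta^{2a}+C\theta^2\tau^2$, and (12) proves the estimate. Since $\|u_0\|_k\le1$, it also follows that $\|b\|,\|\gamma\|\le C\tau$.

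For the second estimate, let $\lambda\in\mathbb R^M$ and $v=\sum_i\lambda_i\chi(L(\cdot-z_i))$. Here, $\chi$ is smooth, is supported in the ball of radius $1/2$ and has $\chi(0)=1$. The supports do not overlap, so interpolation between integer Sobolev norms gives $\|v\|_k^2\le CL^{2\nu}\|\lambda\|^2$. Moreover, $v(x^\circ)=0$ for large $\bar N$. Hence, (5) yields
$$\lambda^TG\lambda\ge\|\lambda\|^2/(CL^{2\nu}+2\tau^{-2})\ge c\tau^2\|\lambda\|^2.$$
Consequently, $\operatorname{Cov}(U,W)=\tau^2V^{-1}GV^{-1}\succeq c\tau^2V^{-1}$.

Now let $\lambda$ be a finite difference of order $q$ along the grid, starting at $z_i$ with $\lambda_i=1$. By (3), we have $\lambda^TV\lambda\le C\tau^2$. The Cauchy–Schwarz inequality gives $(V^{-1})_{ii}\ge1/(\lambda^TV\lambda)\ge c\tau^{-2}$, as required.

For the third estimate, write $u_0=k(x^*,\cdot)-\lambda_0k(x^\circ,\cdot)-\sum_j\lambda_jk(z_j,\cdot)$ with suitable real coefficients. The last sum is symmetric about the plane of the sites and does not contribute to $\gamma_i$. On the face $\mathbb X\cap\{x_d=0\}$, define $\psi^*=x_d^*\varrho(\|x^*-\cdot\|)$ and $\psi^\circ=x_d^*\varrho(\|x^\circ-\cdot\|)$. If $\bar z_i$ is the projection of $z_i$ onto the face, smoothness of $k$ away from zero gives
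$$\max_i\frac{|\gamma_i/\Delta-\psi^*(\bar z_i)+\lambda_0\psi^\circ(\bar z_i)|}{1+|\lambda_0|}\to0.$$
The ratio $\psi^*/\psi^\circ$ exceeds one at the projection of $x^*$ and is smaller than one at the projection of $x^\circ$. The two functions are thus linearly independent, so $\int|\psi^*-\lambda_0\psi^\circ|\ge c(1+|\lambda_0|)$ for all $\lambda_0$. After division by $1+|\lambda_0|$, the Riemann sums converge uniformly in $\lambda_0$. This completes the proof of (14).

**Step 3: Expansion of the prediction.** Let $A$, $\mu$ and $u$ be the inner product, the mean and the posterior covariance with $x^*$ of the actual upper leaf. The reference residuals are $f(z)+\epsilon-\mu_0(z)=\tau U$. Subtracting the equations (4) of the two models gives
$$A(\mu-\mu_0,w)=\tau^{-1}U^TDw+\tau^{-2}\sum_i\big(D(f-\mu_0)\big)_i\,w(x_i),$$
$$A(u-u_0,w)=-\tau^{-2}\sum_i\big[(Du_0)_i\,w(x_i)+u_0(z_i)(Dw)_i\big].$$
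We have $\sum_iw(x_i)^2\le\tau^2A(w,w)$ and $\|u_0(z)\|\le\tau$. By (14), the second identity with $w=u-u_0$ implies $\|u-u_0\|_k\le2C_1\theta$. The first identity with $w=u$ then yields
$$\big|\mu(x^*)-\mu_0(x^*)-\tau^{-1}U^TDu_0\big|\le2C_1^2\theta^2\|U\|+\tau^{-1}\|D(f-\mu_0)\|.\tag{15}$$

Here, $\|U\|\le2\sqrt M$ with probability tending to one. Summing over both possible signs at each site gives $\mathbb E\|D(f-\mu_0)\|^2\le CM\Delta^{2a}$. By (12), the last term of (15) is *negligible*, meaning that it tends to zero in probability after division by $\sqrt M$. The difference $\mu_0(x^*)-f(x^*)$ is centered with variance at most one, so it is negligible as well.

**Step 4: The leading term.** We have
$$\tau^{-1}U^TDu_0=\tau^{-1}b^TU+\tau^{-1}\sum_i\gamma_iS_iU_i.$$
The first summand has a bounded second moment. The same holds for the error made by replacing each $S_i$ with its conditional mean. Replacing $\hat W$ with $W$ afterwards causes an error whose expected absolute value is at most $\tau^{-1}\|\gamma\|(\mathbb E\|\hat W-W\|^2)^{1/2}$. This is negligible by (13). Hence, the leading term differs negligibly from
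$$T=\tau^{-1}\sum_i|\gamma_i|\,U_i\sin W_i.$$

The covariance of $(U,W)$ is at most $2I$, so the Poincaré inequality gives $\operatorname{Var}T\le4\|\gamma\|^2/\tau^2\le C$. Gaussian integration by parts and (14) give
$$\mathbb ET=\tau^{-1}\sum_i|\gamma_i|\operatorname{Cov}(U_i,W_i)\,e^{-\operatorname{Var}(W_i)/2}\ge c_1M\Delta/\tau=c_1\theta\sqrt M.$$

Finally, choose $\theta=\min\{1,c_1/(8C_1^2)\}$. Due to (15), it holds that $\mu(x^*)-f(x^*)\ge c_1\theta\sqrt M/4$ with probability tending to one. Only the upper leaf is active at $x^*$, and no estimate depends on $o$, which concludes the proof. ∎

### B.4. Lower Bound based on Narrow Overlaps

The second policy encodes each target in the position of later inputs, such that one threshold separates large targets from small ones.

*Proof of Theorem 3.3.* All inputs lie on the $d$-th coordinate axis and are identified with their last coordinate. Let $\rho=M^{-1/a}$.

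First, sample $M$ times at $0$ and denote the mean target by $\bar y$. Starting from the interval $[0,\rho]$, then sample $M$ times at the midpoint of the current interval. If the target exceeds $\bar y$, call the sample *high* and keep the lower half of the interval. Otherwise, keep the upper half.

The final interval has length $\rho2^{-M}\ge4^{-M}\ge o$ for large $M$. High samples lie at or above its upper end, and all other samples lie at or below its lower end. Let $s$ be its midpoint.

Place the remaining $\bar N-2M$ samples in equal numbers at two points $\lambda\pm\frac12$, where $\lambda$ is chosen such that the mean of all inputs is $s$. This gives $|\lambda|\le2\rho$. One further sample at $\lambda-\frac12$ triggers the division. The upper leaf then holds exactly the high samples and those at $\lambda+\frac12$, and it is the only active leaf at $x^*=\rho e_d$. Denote its mean and standard deviation by $\mu$ and $\sigma$.

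By Dudley's bound, the oscillation of $f$ on $[0,\rho]$ is $\mathcal O_p(1/M)$. Moreover, $\bar y=f(0)+\mathcal O_p(M^{-1/2})$. With probability tending to one, every bisection sample whose noise exceeds $M^{-1/4}$ in absolute value is therefore high exactly if its noise is positive. Let $n$ be the number of high samples and $\bar y_+$ their mean target. The law of large numbers gives
$$n/M\to\tfrac12,\qquad\bar y_+-f(x^*)\to\sigma_n\sqrt{2/\pi}\tag{16}$$
in probability.

Fix smooth bump functions $\chi_0,\chi_1$ with disjoint supports that equal one near $0$ and near $e_d/2$, respectively. The mean $\mu$ minimizes $\|v\|_k^2+\sigma_n^{-2}\sum_i(y_i-v(x_i))^2$. Comparing it with $\chi_1$ times the mean target at $\lambda+\frac12$ shows that $\|\mu\|_k^2=\mathcal O_p(M)$. Hence, (4) with $w=\chi_0$ yields
$$\Big|\sum_{i\text{ high}}(y_i-\mu(x_i))\Big|=\sigma_n^2|\langle\mu,\chi_0\rangle_k|=\mathcal O_p(\sqrt M).$$

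By (2), every $v$ satisfies $|v(x_i)-v(x^*)|\le C\|v\|_k/M$ at the high inputs. For $v=\mu$, this shows that $\mu(x^*)-\bar y_+\to0$ in probability. In (5), it shows that $\sigma(x^*)\le\sigma_n/\sqrt n+C/M$. Together with (16), it follows that $Z^2/M$ is bounded below by a quantity converging in probability to $1/\pi>1/4$. ∎
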